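# Cost Analysis of Probabilistic Programs with General Costs and Updates: A Variance Condition and Sharp Termination Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (PLDI 2019) proved that polynomial cost martingales bound the expected cost of a nondeterministic probabilistic program, provided that updates are bounded and the termination time has exponential tails. We replace both hypotheses by one condition on the variance that the certificate accumulates along a run. We consider almost surely terminating polynomial programs whose samples have all moments and whose expected cost exists. Costs may take both signs, and both costs and updates may be unbounded. When the total cost is integrable, our condition is equivalent to uniform integrability of the cost process.

For bounded updates, we determine exactly which tail bounds on the termination time $T$ make all certificates of degree $d$ sound. The requirement is $\liminf_n n^p\,\mathbb P(T>n)=0$, where $p=d+\frac12$ for arbitrary polynomial costs and $p=d$ for costs of degree below $d$. For every tail bound that violates it, we construct a program with a false certificate. For general updates, we give a sufficient local rule that can be synthesized together with the bound by linear programming, in polynomial time for fixed degrees and given linear invariants.

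## 1 Introduction

This paper asks when a polynomial that satisfies the one-step cost inequalities of a probabilistic program really bounds its expected cost. We first recall the problem and the known answers, and then list our results.

***Cost analysis.*** The programs we study can sample, branch nondeterministically, and incur costs that depend on their variables. Negative costs model rewards. Wang, Fu, Goharshady, Chatterjee, Qin and Shi [17] bound the maximal expected cost by *polynomial upper cost supermartingales* (PUCS) and *polynomial lower cost submartingales* (PLCS). These certificates describe single steps. An optional stopping theorem (OST), with its side conditions, is needed to pass to the whole run.

***Previous approaches.*** The main theorem of [17] assumes bounded updates and exponential decay of $\mathbb P(T>n)$. The case of general costs together with general updates was left open there. Later work relaxed the hypotheses in several ways.

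- The OST of Wang, Hoffmann and Reps [16] needs only a finite moment. For bounded updates, a certificate of degree $d$ and costs of degree $m$, it requires $\mathbb E(T^{\max(d,m+1)})<\infty$.
- Chatterjee, Goharshady, Meggendorfer and Žikelić [5] allow general updates if the total cost is bounded below along every path.
- Schreuder, Winkler, Kovács and Ong [15] allow samples of unbounded support in single linear loops, under moment conditions on $T$.
- Kura, Unno and Tsukada [13] prove lower bounds without bounded updates. They require an upper bound on the remaining cost that is summable along the run, and treat mixed signs by separating the positive and negative parts.

Each of these conditions controls the size of the certificate or of the cost. We control only the variance of the certificate.

***Our contribution.*** Programs are polynomial and samples have all moments. Items 1 and 2 assume almost-sure termination and existence of the expected cost. The rule in item 3 certifies both.

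1. *General costs and general updates.* Let $V_h$ be the sum of the one-step variances of a certificate $h$ along a run. Then $h$ is sound if $\liminf_{\lambda\to\infty}\lambda\,\mathbb P(V_h>\lambda^2)=0$ (Theorem 6.1). If the cost is integrable and $h$ satisfies its one-step conditions with equality, this is also necessary for $h$ to be correct along the run (Theorem 6.2).
2. *Sharp thresholds.* For four classes of programs and certificates, we find the exponent $p$ such that a tail bound $t_n$ on $T$ guarantees soundness if and only if $\liminf n^pt_n=0$ (Theorems 6.4 and 6.5). For bounded updates and arbitrary costs, $p=d+\frac12$. It drops to $d-\frac12$ if probabilistic branches do not change the leading terms of $h$. One class has unbounded updates.
3. *Synthesis.* The variance condition follows from a local inequality involving one further polynomial, which we call a witness (Theorem 6.7). The certificate and its witness can be sought together by linear programming (Theorem 7.1). The search is sound, but we do not claim that it is complete.

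Sections 2–4 give definitions, an example and an overview. Sections 5–7 state the results. Longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Programs

We use the control flow graphs of [17]. A *configuration* $s=(\ell,\mathbf v)$ consists of one of finitely many labels and a real vector of program variables. We write $|\mathbf v|$ for the maximum norm. The terminal label $\ell_{\rm out}$ is absorbing. Every other label has one of five types:

- an *assignment* $\mathbf v:=F_\ell(\mathbf v,\mathbf u)$, where $F_\ell$ is polynomial and $\mathbf u$ is a fresh sample from a fixed distribution with finite moments of all orders;
- a *branch* on a Boolean combination of polynomial inequalities;
- a *probabilistic branch* with a constant probability;
- a *nondeterministic branch*, written $\star$;
- a *tick*, which incurs a polynomial cost $R(s)$.

We put $R=0$ away from ticks. A *scheduler* $\sigma$ resolves nondeterministic branches as a measurable function of the history.

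We fix an initial configuration $s_0$. Each scheduler yields a random run $s_n=(\ell_n,\mathbf v_n)$, with natural filtration $\mathcal F_n$ and termination time $T$. By induction, every $\mathbf v_n$ has all moments. An *invariant* $I$ is a set of configurations that contains the reachable ones.

Updates are *bounded* if no step from $I$ changes a variable by more than a fixed constant. The *concentration property* says that $\mathbb P^\sigma(T>n)$ decays exponentially, uniformly in $\sigma$. The letter $K$, with or without primes, denotes a positive constant.

### 2.2 Expected Accumulated Cost

The total cost is $C_\infty=\sum_{n<T}R(s_n)$. A scheduler is *admissible* if $T<\infty$ almost surely and $\mathbb E^\sigma(C_\infty)$ exists in $[-\infty,\infty]$. The latter means that $C_\infty^+$ or $C_\infty^-$ is integrable. If all schedulers are admissible, we put $\mathrm{supval}=\sup_\sigma\mathbb E^\sigma(C_\infty)$.

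For a function $g$ on configurations, $\mathrm{next}_g(s)$ is the expected value of $g$ after one step from $s$. At a nondeterministic label, it is the maximum over the successors. We call $g$ *polynomial* if it is a polynomial in $\mathbf v$ at each label.

**Definition 2.1 ([17]).** Let $h$ be polynomial and vanish at $\ell_{\rm out}$. It is a *PUCS* if $R+\mathrm{next}_h\le h$ at all nonterminal configurations of $I$. It is a *PLCS* if the reverse inequality holds there.

The *cost process* of $h$ is
$$Y_n=h(s_n)+\sum_{k<n}R(s_k).$$
It starts at $h(s_0)$ and equals $C_\infty$ from time $T$ onwards. For a PUCS, it is a supermartingale under every scheduler. For a PLCS, it is a submartingale under the *greedy scheduler* $\sigma_h$, which picks the first successor that maximizes $h$.

## 3 Motivating Example

Consider two queues in tandem at critical load, with lengths $a$ and $b$. In each round a job arrives, moves to the second queue, or leaves. The cost of a round is a signed price deviation $y$ plus a fee chosen by an adversary.

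```
1: while a ≥ 1 and b ≥ 1 do
2:    (a, b, y) := (a + r1, b + r2, r3 * y);
3:    if ⋆
4:       then tick(y + 1)
5:       else tick(y + 2) fi od;
6: tick(y)
7:
```

The pair $(r_1,r_2)$ is uniform on $\{(1,0),(-1,1),(0,-1)\}$. The sample $r_3$ is independent of it and normal, with mean $\frac12$ and variance $\frac14$. Initially $a$ and $b$ are positive integers and $y\ne0$.

Direct calculation shows that label 2 lowers the expectation of $ab$ by $\frac13$. It preserves the expectations of $a$, $b$ and $f=ab(a+b)$. These are the classical martingales of this walk.

It follows that $\mathbb E(T^{3/2})=\infty$. Otherwise, the Burkholder–Davis–Gundy inequality would make $\sup_n(a_n+b_n)^3$ integrable. Then $f$ would be a dominated martingale that starts positive and ends at zero, which is impossible.

Thus updates are unbounded, the total cost is unbounded in both directions, and concentration fails. The hypotheses of [5, 16, 17] and the linear-loop criterion of [15] do not hold. Even with $y$ deleted, the basic rule of [13] needs the expected remaining cost to be summable along the run, which forces $\mathbb E(T^2)<\infty$. Example 6.9 proves that $\mathrm{supval}=6ab+y$.

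## 4 Main Ideas and Novelty

### 4.1 Mathematical Foundations

The cost of a step is known before the step is taken, so all randomness in $Y_{n+1}-Y_n$ comes from $h$. We therefore use an OST that involves only the centered increments. It belongs to the family of weak-tail theorems [2, 6, 7], which need some control of the jumps.

Polynomial programs supply this control automatically. Given the past, an increment of $h$ lies in a fixed finite-dimensional space of functions of the sample. Its $L^1$ and $L^4$ norms are therefore comparable, however large the variables are.

### 4.2 Novelty

We regard the OST of Section 5 as a variant of known results, and include a short proof of the form we need. Our contributions are the soundness criterion for programs, the exact thresholds with their matching programs, and the witness rule with its linear encoding.

### 4.3 Limitations

Soundness and exactness require almost-sure termination. Necessity concerns uniform integrability and exact certificates: a loose bound can be true even when our condition fails. The witness rule is only sufficient, and the version we automate implies finite expected termination time. We report no implementation.

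## 5 An OST Based on Fluctuations

**Theorem 5.1.** Let $\{X_n\}$ be a supermartingale and $U$ an almost surely finite stopping time. Put $D_n=X_{n+1}-\mathbb E(X_{n+1}\mid\mathcal F_n)$. Suppose that finite $\mathcal F_n$-measurable variables $b_n$ satisfy
$$\mathbb E(|D_n|^3\mid\mathcal F_n)\le b_n^2\,\mathbb E(|D_n|\mid\mathcal F_n).\tag{1}$$
Let $B=\sum_{n<U}b_n^2$ and $L=\liminf_{\lambda\to\infty}\lambda\,\mathbb P(B>\lambda^2)$. If $L<\infty$ and $\mathbb E(X_U)$ exists in $[-\infty,\infty]$, then
$$\mathbb E(X_U)\le\mathbb E(X_0)+3L.$$

***Intuition and proof idea.*** A fair game with total variance at most $\lambda^2$ cannot make a sure profit of one unit. It must fail with probability of order at least $1/\lambda$. Appendix A expresses this through the bounded function $x^+/\sqrt{x^2+t}$, where $t$ tracks the unused variance.

**Remark 5.2.** If $|X_{n+1}-X_n|\le c_n$ for constants $c_n$, then (1) holds with $b_n=2c_n$. So $L=0$ whenever
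$$\liminf_n\Big(\sum_{k<n}c_k^2\Big)^{1/2}\,\mathbb P(U>n)=0.$$
For $c_n=Mn^d$, this replaces the exponential tail in the extended OST of [17] by $\liminf n^{d+1/2}\,\mathbb P(U>n)=0$.

## 6 Soundness of Polynomial Cost Martingales

### 6.1 General Costs and General Updates

At an assignment or a probabilistic branch, let $\mathrm{Var}_h(s)$ be the variance of $h$ after one step from $s$. At other labels, let it be zero. This is again a polynomial function. Put
$$V_h=\sum_{n<T}\mathrm{Var}_h(s_n).$$
The *variance condition* for $h$ under $\sigma$ is
$$\liminf_{\lambda\to\infty}\ \lambda\,\mathbb P^\sigma(V_h>\lambda^2)=0.\tag{VC}$$

**Theorem 6.1 (Soundness).**

1. Let $h$ be a PUCS. If $\sigma$ is admissible and satisfies (VC), then $\mathbb E^\sigma(C_\infty)\le h(s_0)$.
2. Let $h$ be a PLCS. If $\sigma_h$ is admissible and satisfies (VC), then $\mathbb E^{\sigma_h}(C_\infty)\ge h(s_0)$.

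So, when all schedulers are admissible, an upper bound on $\mathrm{supval}$ needs (VC) for every scheduler. A lower bound needs it only for the greedy one.

**Theorem 6.2 (Exactness).** Let $h$ be a PUCS. Let $\sigma$ be a scheduler with $T<\infty$ almost surely and $\mathbb E^\sigma|C_\infty|<\infty$. The following are equivalent:

- (i) (VC) holds;
- (ii) $\lambda\,\mathbb P^\sigma(V_h>\lambda^2)\to0$ as $\lambda\to\infty$;
- (iii) the cost process $\{Y_n\}$ is uniformly integrable.

If $\{Y_n\}$ is a martingale, they are also equivalent to:

- (iv) $h(s_n)=\mathbb E^\sigma\big(\sum_{k\ge n}R(s_k)\mid\mathcal F_n\big)$ almost surely, for every $n$.

The same holds for a PLCS when $\sigma=\sigma_h$.

Both theorems are proved in Appendix B. By Theorem 6.2, every side condition that makes the cost process of a terminating program uniformly integrable implies (VC). This includes all conditions that work by domination.

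**Remark 6.3.** Under bounded updates, $V_h$ and $|C_\infty|$ are bounded by polynomials in $T$. Concentration then gives admissibility and (VC), so Theorem 6.1 contains the main theorem of [17]. Our moment assumption loses nothing there, because a bounded polynomial update cannot depend on an independent sample with unbounded support.

Also, if $T<\infty$ almost surely and $\mathbb E^\sigma\sqrt{V_h}<\infty$, then both (VC) and the admissibility required in Theorem 6.1 are automatic. The first follows from Markov's inequality applied to the tail of $\sqrt{V_h}$. For the second, the martingale part $M$ of $Y$ satisfies $\mathbb E\sup_n|M_n|\le K\,\mathbb E\sqrt{V_h}$ by [3]. For a PUCS we have $C_\infty\le h(s_0)+M_T$, and for a PLCS under $\sigma_h$ the reverse inequality.

### 6.2 Sharp Termination Thresholds

A program has *growth order* $\gamma$ if there is a $K$ such that, for every scheduler and every $q$,
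$$\mathbb P^\sigma\Big(\max_{k\le n}|\mathbf v_k|>Kn^\gamma\Big)=O(n^{-q}).$$
Bounded updates give growth order 1. By the standard moment bounds for independent sums, so does any program in which a step increases $|\mathbf v|$ by at most a polynomial in the fresh sample. This covers Gaussian increments, resets, copying and contractions.

A certificate has *fluctuation degree* $e$ if $\mathrm{Var}_h\le K(1+|\mathbf v|)^{2e}$ on $I$.

For integers $d,\gamma\ge1$ and $m,e\ge0$, consider the following classes.

| Class | Program | Certificate | Costs | Exponent $p$ |
|---|---|---|---|---|
| A | bounded updates | degree $\le d$ | degree $\le m$, where $m\ge d$ | $d+\frac12$ |
| B | bounded updates | degree $\le d$ | degree $\le m$, where $m<d$ | $d$ |
| C | bounded updates | degree $\le d$, with equal degree-$d$ parts at the two successors of each probabilistic branch | any | $d-\frac12$ |
| D | growth order $\gamma$ | fluctuation degree $e$ | any | $\gamma e+\frac12$ |

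Class C includes every certificate of degree $d$ for a bounded-update program whose randomness comes only from sampling.

**Theorem 6.4 (Thresholds).** In each class, both parts of Theorem 6.1 hold with (VC) replaced by
$$\liminf_{n\to\infty}n^p\,\mathbb P^\sigma(T>n)=0.$$

*Proof.* In class D, we have $V_h\le K'n^{2\gamma e+1}$ on the event that $T\le n$ and $\max_{k\le n}|\mathbf v_k|\le Kn^\gamma$. For $\lambda_n=\sqrt{K'}\,n^p$, this gives
$$\lambda_n\mathbb P(V_h>\lambda_n^2)\le\sqrt{K'}\,n^p\,\mathbb P(T>n)+o(1).$$
So (VC) holds.

A bounded assignment satisfies $|h(\ell',F_\ell(\mathbf v,\mathbf u))-h(\ell',\mathbf v)|\le K(1+|\mathbf v|)^{d-1}$, where $\ell'$ is the next label. At a probabilistic branch, the two possible values of $h$ differ by a polynomial of degree at most $d$ in class A, and at most $d-1$ in class C. These classes therefore lie in class D, with $\gamma=1$ and with $e=d$ and $e=d-1$ respectively.

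In class B, $|Y_n|\le Kn^d$ for $n\ge1$. For a PUCS, $\mathbb E(Y_n)\le h(s_0)$ yields
$$\mathbb E(C_\infty\mathbf 1_{T\le n})\le h(s_0)+Kn^d\,\mathbb P(T>n).$$
The left side tends to $\mathbb E(C_\infty)$, by monotone convergence for $C_\infty^+$ and $C_\infty^-$. Taking the lower limit proves the bound. The PLCS case is symmetric. ∎

**Theorem 6.5 (Optimality).** Fix one of the four classes, and let $t_n$ satisfy $\liminf n^pt_n>0$. Then the class contains a program and a function $h$ such that:

1. the program has linear guards and no nondeterminism, terminates almost surely, and has bounded total cost;
2. $\mathbb P(T>n)\le t_n$ for all large $n$;
3. $h$ is both a PUCS and a PLCS, but $\mathbb E(C_\infty)>h(s_0)$.

Negating $h$ and the costs gives a false lower bound.

***Intuition and proof idea.*** The classical doubling strategy gives class B. In class A, a gambler can do better by placing about $n$ fair bets of size $n^d$ before raising the stake. Her balance then moves by about $n^{d+1/2}$. A variable with bounded updates cannot store so large a number, so the program stores the balance in units of the current stake. Each change of unit takes only $O(n)$ steps. The programs are given in Appendix C.

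Thus the exponent obtained from [16] is optimal in class B. In classes A and C it can be lowered, and the optimal exponent does not depend on the degree of the costs.

### 6.3 Variance Witnesses

With multiplicative updates, variables need not have any growth order. We now certify (VC) directly.

**Definition 6.6.** For a polynomial function $W$, let $\delta_W=W-\mathrm{next}_W$. We call $W$ a *variance witness* for $h$ if:

- (W1) $W\ge0$ on $I$;
- (W2) for some $K$, we have $\delta_W\ge0$ and $\mathrm{Var}_h\le K\,W\,\delta_W$ at all nonterminal configurations of $I$.

The witness is *full* if, in addition:

- (W3) for one fixed sign $\varsigma\in\{1,-1\}$, we have $\delta_W\ge1$ and $\delta_W\ge\varsigma R$ at all nonterminal configurations of $I$.

***Intuition.*** The product in (W2) lets a large witness with a small decrease pay for a large variance. The total variance need not have finite expectation.

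**Theorem 6.7.** A variance witness implies (VC) under every scheduler. A full witness also makes every scheduler admissible. Hence, with a full witness, a PUCS satisfies $\mathrm{supval}\le h(s_0)$ and a PLCS satisfies $\mathrm{supval}\ge h(s_0)$.

*Proof.* Fix a scheduler. Put $W^*=\sup_nW(s_n)$ and $\Delta=\sum_{n<T}\delta_W(s_n)$. The process
$$W(s_n)+\sum_{k<n\wedge T}\delta_W(s_k)$$
is a nonnegative supermartingale. Hence $\mathbb E(\Delta)\le W(s_0)$, and the maximal inequality gives $\mathbb P(W^*>t)\le W(s_0)/t$.

By (W2), $V_h\le KW^*\Delta$. So for every $\varepsilon>0$,
$$\lambda\,\mathbb P(V_h>\lambda^2)\le\lambda\,\mathbb P(W^*>\lambda/\varepsilon)+\lambda\,\mathbb P(\Delta>\varepsilon\lambda/K).$$
The first term is at most $\varepsilon W(s_0)$. The second tends to zero because $\Delta$ is integrable. Letting $\varepsilon\to0$ proves (VC).

Under (W3), we have $T\le\Delta$ and $(\varsigma C_\infty)^+\le\Delta$, so the scheduler is admissible. Now apply Theorem 6.1. ∎

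The method of [17] establishes concentration through difference-bounded ranking supermartingales [4]. Whenever it does so with a polynomial one, a full witness exists.

**Proposition 6.8.** Suppose that updates are bounded. Let $\eta$ be polynomial and nonnegative on $I$, with $\delta_\eta\ge1$ at the nonterminal configurations of $I$. Suppose that every step from $I$ changes $\eta$ by at most a constant. Then every polynomial $h$ has a full witness.

The proof is in Appendix B.

**Example 6.9.** Return to Section 3. Let
$$S=\{a,b\ge1\},\qquad Z=\{a=0,\ b\ge0\}\cup\{b=0,\ a\ge0\}.$$
The invariant is $S$ at label 2, $Z$ at labels 6 and 7, and $S\cup Z$ elsewhere. Put $\omega=1+y^2$ and $G=72f+12ab+4y^2$.

| Label | $h$ | $W$ | $\delta_W$ |
|---|---|---|---|
| 1 | $6ab+y$ | $G+2\omega$ | $\omega$ |
| 2 | $6ab+y$ | $G+\omega$ | $\omega$ |
| 3 | $6ab+2y+2$ | $G+4\omega$ | $\omega$ |
| 4 | $6ab+2y+1$ | $G+3\omega$ | $\omega$ |
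| 5 | $6ab+2y+2$ | $G+3\omega$ | $\omega$ |
| 6 | $y$ | $G+\omega$ | $G+\omega$ |
| 7 | $0$ | $0$ | |

Since $\mathbb E(r_3)=\mathbb E(r_3^2)=\frac12$, at label 2 we have $\mathrm{next}_h=6ab+y$ and $\mathrm{next}_W=G$. Since $ab=0$ on $Z$, the function $h$ is both a PUCS and a PLCS. Conditions (W1) and (W3) hold, with $\varsigma=-1$.

Only label 2 has nonzero variance. There, $ab$ changes by $b$, $a-b-1$ or $-a$. As $a+b\le2ab$ on $S$,
$$\mathrm{Var}_h\le36(a+b)^2+y^2\le72f+y^2\le W\delta_W.$$
Theorem 6.7 gives $\mathrm{supval}=6ab+y$.

## 7 Algorithmic Approach

Condition (W2) is quadratic in the coefficients of $h$ and $W$. We make it linear by adding universally quantified variables.

The input consists of a program, an initial configuration and the required sample moments, all rational. As in [17], it also includes a linear invariant. This is given by a list of rational polyhedra covering $I$ at each label, with a separate list for each outcome of a guard. For lower bounds, the input also selects one successor at each nondeterministic label.

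***Synthesis algorithm.*** For each sign $\varsigma$, perform four steps.

1. *Templates.* Create templates of fixed degree for $h$ and $W$, with $h=0$ at $\ell_{\rm out}$.

2. *Drift constraints.* Write the PUCS or PLCS inequalities, (W1) and (W3) on each polyhedron. At a nondeterministic label, impose the PUCS and witness inequalities for both successors. Impose the PLCS inequality only for the selected successor.

3. *Variance constraints.* At an assignment with successor $\ell'$, expand
$$h(\ell',F_\ell(\mathbf v,\mathbf u))=q_0(\mathbf v)+\sum_{j\ge1}q_j(\mathbf v)\psi_j(\mathbf u),$$
where the $\psi_j$ are nonconstant monomials. At a probabilistic branch, let $q_1$ be the difference of the two successor polynomials. In both cases require, for all real $z_j$,
$$\delta_W+2\sum_{j\ge1}z_jq_j+W\sum_{j\ge1}z_j^2\ \ge\ 0.\tag{2}$$

4. *Linear programming.* Each constraint has the form $g\ge0$ on a polyhedron $\{g_1\ge0,\dots,g_r\ge0\}$. Require $g$ to be a nonnegative combination of terms $\pi\theta^2$, up to a fixed degree. Here $\pi$ is a product of the $g_i$, as in [8, 17], and $\theta$ is a monomial or a sum or difference of two monomials, as in [1]. Equate coefficients and optimize $h(s_0)$.

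**Theorem 7.1.** Suppose that the degrees of the updates, costs, templates and representations are fixed. Then the algorithm runs in polynomial time. Every feasible solution proves that all schedulers are admissible and gives a sound bound on $\mathrm{supval}$.

*Proof.* Step 4 implies all the stated inequalities. Where $W>0$, substituting $z_j=-q_j/W$ in (2) gives $\sum_{j\ge1}q_j^2\le W\delta_W$. Where $W=0$, inequality (2) forces $q_j=0$ for all $j\ge1$. By Cauchy–Schwarz, $\mathrm{Var}_h\le K\sum_{j\ge1}q_j^2$. So $W$ is a full witness and Theorem 6.7 applies.

All constraints are linear in the unknown coefficients. For fixed degrees, there are polynomially many variables $z_j$, monomials and terms $\pi\theta^2$. The two linear programs therefore have polynomial size. ∎

**Example 7.2.** In Example 6.9, $(q_1,\dots,q_4)=(6b,6a,6,2y)$. For the witness $20W$, the left side of (2) is
$$\begin{aligned}&6(1+bz_1)^2+6(1+az_2)^2+6(1+z_3)^2+2(1+yz_4)^2+20y^2\\&\quad+(20W-6b^2)z_1^2+(20W-6a^2)z_2^2+(20W-6)z_3^2+(20W-2y^2)z_4^2.\end{aligned}$$
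Each bracket in the second line has nonnegative coefficients as a polynomial in $a-1$, $b-1$ and $y^2$. So this is a representation of the form used in step 4.

## 8 Related Work

***Side conditions in cost analysis.*** The closest results [5, 13, 15, 16, 17] were discussed in Sections 1 and 3. The OST of [18] permits exponentially growing increments when the tail of $T$ decays at a faster exponential rate. This also falls under Remark 5.2. Hark, Kaminski, Giesl and Katoen [9] identified uniform integrability as the key to inductive lower bounds for nonnegative expectations. For polynomial programs with signed costs, Theorem 6.2 reduces that property to the tail of one nonnegative sum. Unlike ours, the rule of [13] also applies to programs that may diverge.

***Weak tails and Wald's equation.*** Azéma, Gundy and Yor [2] characterized uniform integrability of continuous $L^1$-bounded martingales by the tail of the quadratic variation. Versions with jumps, under additional hypotheses, appear in [6, 7, 14]. Hulley and Ruf [10] survey this work and give a general criterion in terms of the supremum. Our proof of Theorem 6.2 follows this tradition.

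The use of comparable conditional moments, and the square-root moment condition for Wald's equation, go back at least to Burkholder and Gundy [3]. Klass [11] obtained optimal conditions for independent summands, and Klass and de la Peña [12] relate the failure of optional stopping to tails of the stopping time. These works concern abstract martingales. They do not determine which tails a finite program with a polynomial certificate can realize, which is the content of Theorem 6.5.

## 9 Conclusion

For almost surely terminating polynomial programs whose samples have all moments and whose expected cost exists, a condition on the variance of the certificate replaces both bounded updates and concentration. It leads to optimal termination thresholds and to a linear programming method for general costs and updates. We leave open which programs satisfying (VC) have a polynomial witness, and how the method performs in practice.

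## Appendix A. Proof of the OST

For $t>0$, let $\Phi(x,t)=x^+/\sqrt{x^2+t}$. This function takes values in $[0,1]$ and is nondecreasing in $x$.

**Lemma A.1.** Let $D$ be integrable, with mean zero and $\mathbb E|D|^3\le b^2\,\mathbb E|D|$. Then, for all $x\in\mathbb R$ and $t>0$,
$$\mathbb E\,\Phi(x+D,t)\ge\Phi(x,t+5b^2).$$

*Proof.* We may assume $x>0$. By Cauchy–Schwarz,
$$(\mathbb ED^2)^2\le\mathbb E|D|\;\mathbb E|D|^3\le b^2(\mathbb E|D|)^2\le b^2\,\mathbb ED^2.$$
So $\mathbb ED^2\le b^2$.

Put $Z=(x+D)^+$ and $\mu=\mathbb EZ$. Then $\mu\ge x$ and $\mu\ge\mathbb ED^+=\frac12\mathbb E|D|$. Moreover,
$$Z^3\le x^3+3x^2D+3xD^2+|D|^3.$$
For $D\ge-x$, this follows from the binomial formula. For $D<-x$, it holds because $x^2+3xD+3D^2\ge0$. Taking expectations gives $\mathbb EZ^3\le\mu^3+5b^2\mu$.

Apply Jensen's inequality to the convex function $w\mapsto(w+t)^{-1/2}$ of $Z^2$, under the probability measure $(Z/\mu)\,d\mathbb P$. We obtain
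$$\mathbb E\frac{Z}{\sqrt{Z^2+t}}\ge\frac{\mu}{\sqrt{\mathbb EZ^3/\mu+t}}\ge\Phi(\mu,t+5b^2)\ge\Phi(x,t+5b^2).\qquad∎$$

*Proof of Theorem 5.1.* If $\mathbb E(X_U^-)=\infty$, then $\mathbb E(X_U)=-\infty$ and there is nothing to prove. Assume that $X_U^-$ is integrable, and fix $a\in\mathbb R$ and $\lambda>0$.

Put $B_n=\sum_{k<n}b_k^2$. Since $B_{n+1}$ is $\mathcal F_n$-measurable,
$$\rho=U\wedge\inf\{n:B_{n+1}>\lambda^2\}$$
is a stopping time. It satisfies $B_\rho\le\lambda^2$. Define
$$G_n=\Phi\big(a-X_{n\wedge\rho},\ 9\lambda^2-5B_{n\wedge\rho}\big).$$
On $\{n<\rho\}$, we have $a-X_{n+1}=x-D_n$, where $x=a-\mathbb E(X_{n+1}\mid\mathcal F_n)\ge a-X_n$. Lemma A.1, applied to the conditional law of $-D_n$, gives $\mathbb E(G_{n+1}\mid\mathcal F_n)\ge G_n$. So $G$ is a bounded submartingale, and $\mathbb EG_0\le\mathbb EG_\rho$.

On $\{B\le\lambda^2\}$, we have $\rho=U$. Multiplying by $3\lambda$ therefore yields
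$$\mathbb E\frac{3\lambda\,(a-X_0)^+}{\sqrt{(a-X_0)^2+9\lambda^2}}\le3\lambda\,\mathbb P(B>\lambda^2)+\mathbb E\left[\frac{3\lambda\,(a-X_U)^+}{\sqrt{9\lambda^2-5B}}\ ;\ B\le\lambda^2\right].$$
As $\lambda\to\infty$, the left side increases to $\mathbb E(a-X_0)^+$. The last integrand is at most $\frac32(a-X_U)^+$. It converges to $(a-X_U)^+$, because $B<\infty$ almost surely. Hence
$$\mathbb E(a-X_0)^+\le3L+\mathbb E(a-X_U)^+.$$
Equivalently, $\mathbb E\min(X_U,a)\le\mathbb E\min(X_0,a)+3L$. Let $a\to\infty$ and use monotone convergence. ∎

## Appendix B. Proofs of the Soundness Results

### B.1 Regularity of Increments

Fix a scheduler. Put
$$D_n=Y_{n+1}-\mathbb E(Y_{n+1}\mid\mathcal F_n),\qquad\nu_n=\mathrm{Var}_h(s_n)=\mathbb E(D_n^2\mid\mathcal F_n).$$

**Lemma B.1.** There are constants $K_0,\kappa>0$, depending only on the program and the degree of $h$, such that for all $n$ and all $\lambda>0$,
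$$\mathbb E(|D_n|^3\mid\mathcal F_n)\le K_0^3\,\nu_n\,\mathbb E(|D_n|\mid\mathcal F_n),\tag{3}$$
$$\mathbb E\big(\min(D_n^2,\lambda^2)\mid\mathcal F_n\big)\ge\kappa\min(\nu_n,\lambda^2).\tag{4}$$

*Proof.* Condition on $\mathcal F_n$. At an assignment, $D_n$ is a polynomial of bounded degree in the fresh sample. At a probabilistic branch, it is a function of a coin whose bias is fixed by the label. At all other labels, it is zero.

Modulo almost-sure equality, $D_n$ thus lies in one of finitely many finite-dimensional subspaces of $L^4$. All norms on such a space are equivalent. So there is a $K_0$, independent of the configuration, with $\|D_n\|_4\le K_0\|D_n\|_1$. Since $\|D_n\|_3\le\|D_n\|_4$ and $\|D_n\|_1^2\le\nu_n$, inequality (3) follows.

If $\nu_n>0$, the Paley–Zygmund inequality gives
$$\mathbb P(D_n^2\ge\nu_n/4\mid\mathcal F_n)\ge\frac{9}{16K_0^4}.$$
This proves (4) with $\kappa=9/(64K_0^4)$. ∎

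*Proof of Theorem 6.1.* By (3), Theorem 5.1 applies with $U=T$ and $b_n^2=K_0^3\nu_n$. Then $B=K_0^3V_h$, so (VC) gives $L=0$. Take $X=Y$ for a PUCS, and $X=-Y$ under $\sigma_h$ for a PLCS. ∎

### B.2 Exactness

*Proof of Theorem 6.2.* We treat a PUCS. For a PLCS, replace $Y$ by $-Y$. The Doob decomposition is
$$Y_n=h(s_0)+M_n-A_n,\qquad M_n=\sum_{k<n}D_k,$$
where $A$ is nondecreasing and $A_0=0$. All three processes are constant from time $T$ onwards. Clearly (ii) implies (i).

*(i) implies (iii).* The variable $M_T=C_\infty-h(s_0)+A_T$ has an integrable negative part. Theorem 5.1 and (3) give $\mathbb EM_T\le0$. Hence $M_T$ and $A_T$ are integrable.

Fix $k$ and $E\in\mathcal F_k$. Apply Theorem 5.1 to the two martingales $\pm\mathbf 1_E(M_{k+n}-M_k)$, with filtration $\{\mathcal F_{k+n}\}_n$ and stopping time $(T-k)^+$. With $b_n^2=K_0^3\nu_{k+n}$, we have $B\le K_0^3V_h$, so $L=0$. It follows that $\mathbb E(\mathbf 1_E(M_T-M_k))=0$.

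Thus $M_k=\mathbb E(M_T\mid\mathcal F_k)$, and $M$ is uniformly integrable. Since $0\le A_n\le A_T$, so is $Y$.

*(iii) implies (ii).* The sequence $\mathbb EA_n=h(s_0)-\mathbb EY_n$ is bounded. So $A_T$ is integrable and $M$ is uniformly integrable. Let
$$\varphi(x)=\sqrt{x^2+\lambda^2}-\lambda,\qquad\varepsilon(\lambda)=\mathbb E\varphi(M_T).$$
Since $0\le\varphi(x)\le|x|$, dominated convergence gives $\varepsilon(\lambda)\to0$. By convexity, $\varphi(M_n)$ is a submartingale with expectation at most $\varepsilon(\lambda)$. As $\varphi(\lambda)\ge\lambda/3$, Doob's inequality gives
$$\lambda\,\mathbb P\big(\sup_n|M_n|>\lambda\big)\le3\varepsilon(\lambda).\tag{5}$$

The remainder $\varphi(x+z)-\varphi(x)-\varphi'(x)z$ is nonnegative and increases as $z$ moves away from zero. On $[-2\lambda,2\lambda]$, we have $\varphi''\ge5^{-3/2}/\lambda$. So for $|x|\le\lambda$, the remainder is at least $\min(z^2,\lambda^2)/(23\lambda)$.

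Take $x=M_n$ and $z=D_n$, take expectations and sum over $n$. The linear terms have mean zero, so (4) gives
$$\frac{\kappa}{23\lambda}\ \mathbb E\sum_n\mathbf 1_{|M_n|\le\lambda}\min(\nu_n,\lambda^2)\le\varepsilon(\lambda).$$
If $V_h>\lambda^2$ and $\sup_n|M_n|\le\lambda$, the sum is at least $\lambda^2$. Together with (5), this yields
$$\lambda\,\mathbb P(V_h>\lambda^2)\le(23/\kappa+3)\,\varepsilon(\lambda)\longrightarrow0.$$

*(iii) and (iv).* Suppose that $Y$ is a martingale. It converges almost surely to the integrable variable $C_\infty$. It is therefore uniformly integrable if and only if $Y_n=\mathbb E(C_\infty\mid\mathcal F_n)$ for all $n$. Subtracting the costs already incurred gives (iv). ∎

### B.3 Existence of Witnesses

*Proof of Proposition 6.8.* Let $c$ bound the updates, and let $d$ and $m$ bound the degrees of $h$ and the costs. Choose an odd $k\ge3$ with $k-1\ge\max(2d,m+1)$. For a constant $A\ge1$, put
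$$\alpha=(c+1)\eta+A,\qquad W=\sum_x\big((\alpha+x)^k+(\alpha-x)^k\big).$$
The sum is over the program variables, and we may assume that there is at least one. Odd powers of $x$ cancel, so $W\ge2\alpha^k\ge1$ on $I$.

Consider a step from a nonterminal configuration of $I$, with any nondeterministic choice fixed. Each function $\xi=\alpha\pm x$ has expected change at most $-(c+1)+c=-1$. Its change is bounded by a constant independent of $A$.

Put $\rho=\alpha+|\mathbf v|=\max_\xi|\xi|$. Since $k-1$ is even, the binomial formula bounds the expected change of $\xi^k$ by $-k\xi^{k-1}+K\rho^{k-2}$. Summing over $\xi$ gives
$$\delta_W\ge k\rho^{k-1}-K'\rho^{k-2},$$
where $K'$ does not depend on $A$.

For large $A$, it follows that $\delta_W\ge(A+|\mathbf v|)^{k-1}\ge\max(1,|R|)$. Finally, $\mathrm{Var}_h\le K''(1+|\mathbf v|)^{2d}\le K''W\delta_W$. ∎

## Appendix C. Proof of Optimality

It suffices to construct, in each class, a program with properties 1 and 3 of Theorem 6.5 and with $\mathbb P(T>n)\le Kn^{-p}$. Indeed, given such a program $P$, consider

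```
if prob(ε) then P else skip fi
```

At the new first label, define $h$ as $\varepsilon$ times its polynomial at the first label of $P$. At `skip`, let $h=0$. Properties 1 and 3 are preserved. So is the class, since our class C certificate vanishes at the first label. The new tail is at most $2\varepsilon Kn^{-p}$ for large $n$, which gives property 2 for small $\varepsilon$.

### C.1 Class A

For a variable $w$ and a linear expression $t$, let `w ⇐ t` abbreviate

```
while i ≤ t − 1 do i := i + 1 od;
while w ≥ 1 do w := w − 1 od;
while i ≥ 1 do i := i − 1; w := w + 1 od
```

Suppose that $i=0$ and that $w$ and $t$ are nonnegative integers. Then this code sets $w$ to the old value of $t$ and restores $i=0$. It takes $O(1+w+t)$ steps.

Fix an integer $e\ge0$, and put $p=e+\frac12$ and $N=4^p=2\cdot4^e$. The program $P_e$ starts with $x=y=z=1$ and $i=0$:

```
while x ≥ 1 do
   while 1 ≤ x and x ≤ N*z − 1 do
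      if prob(1/2) then tick(y^e);  x := x − 1
                   else tick(−y^e); x := x + 1 fi
   od;
   if x ≥ 1 then z ⇐ 2z; y ⇐ 4y; x ⇐ z fi
od
```

All guards are linear, and every assignment changes one variable by one.

***The certificate.*** At each of the two tick labels, let $h$ equal the cost incurred there. Let $h=0$ elsewhere. Then $R+\mathrm{next}_h=h$ at every configuration. So $h$ is a PUCS and a PLCS of degree $e$, with $h(s_0)=0$.

***The true cost.*** Number the iterations of the outer loop $0,1,\dots$ and call them stages. Stage $k$ starts with $x=z=2^k$ and $y=4^k$. Its inner loop runs a fair walk until $x\in\{0,N2^k\}$, and reaches the upper end with probability $1/N$. Stage $k$ is therefore reached with probability $4^{-pk}$, and the program terminates almost surely.

Each bet preserves the sum of the accumulated cost and $xy^e$. So does a completed rescaling, because
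$$N2^k\cdot4^{ke}=2^{k+1}\cdot4^{(k+1)e}.$$
This sum is initially 1, and the program ends with $x=0$. Hence $C_\infty=1>h(s_0)$ almost surely.

***The tail.*** From any starting point, a fair walk leaves an interval of length $H$ in expected time at most $H^2/4$. By Markov's inequality and the Markov property, it takes more than $jH^2$ steps with probability at most $4^{-j}$. The rescaling in stage $k$ takes $O(4^k)$ steps.

Let $\tau_k$ be the duration of stage $k$, with $\tau_k=0$ if that stage is not reached. We count the final guard evaluation in the last stage. For $q=e+1>p$, the preceding bounds give
$$\mathbb E(\tau_k^q)\le K\,4^{k(q-p)}.$$
Minkowski's inequality and a geometric sum then give $\mathbb E\big(\sum_{k\le j}\tau_k\big)^q\le K'4^{j(q-p)}$.

Choose $j$ with $4^j\le n<4^{j+1}$. If $T>n$, then either stage $j+1$ is reached or $\sum_{k\le j}\tau_k>n$. Therefore
$$\mathbb P(T>n)\le4^{-p(j+1)}+K'4^{j(q-p)}n^{-q}\le(1+K')\,n^{-p}.$$
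Taking $e=d$ settles class A.

### C.2 Classes C and D

For class C, take $P_{d-1}$ and replace its probabilistic branch by

```
r := u; tick(r * y^(d−1)); x := x − r
```

Here $u$ is uniform on $\{1,-1\}$, and initially $r=1$. Updates are bounded under the invariant $|r|\le1$. Let $h=ry^{d-1}$ at the tick and $h=0$ elsewhere. This function has degree $d$ and satisfies $R+\mathrm{next}_h=h$. The preceding analysis gives $C_\infty=1$ and a tail of $O(n^{-(d-1/2)})$.

For class D, take $P_{\gamma e}$ with a new variable $w$, initially 1. Add the assignment $w:=y^\gamma$ after `y ⇐ 4y`. Replace $y^{\gamma e}$ by $w^e$ in the ticks and in $h$. The program has growth order $\gamma$. The variance of $h$ is $w^{2e}$ at the coin and zero elsewhere, so $h$ has fluctuation degree $e$. Again $C_\infty=1$ and $h(s_0)=0$, and the tail is $O(n^{-(\gamma e+1/2)})$.

### C.3 Class B

The following program has no costs and starts with $x=i=1$. The bracket on each line gives $h$ at all labels of that line.

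```
while x ≠ 0 do                               [ −x^d    ]
   if prob(2^(−d)) then                      [ −x^d    ]
      while i ≠ 2x do i := i + 1 od;         [ −(2x)^d ]
      while x ≠ i do x := x + 1 od           [ −i^d    ]
   else while x ≠ 0 do x := x − 1 od fi od   [ 0       ]
```

Each assignment preserves the polynomial on its line, and the coin preserves $h$ in expectation. At each loop exit, the negated guard makes the two relevant polynomials equal. Thus $\mathrm{next}_h=h$ everywhere, while $h(s_0)=-1<0=C_\infty$.

Stage $k$ starts with $x=i=2^k$, is reached with probability $2^{-dk}$, and lasts $O(2^k)$ steps. Hence $\mathbb P(T>n)\le Kn^{-d}$. This completes the proof of Theorem 6.5. ∎
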